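\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\SetKwInput{KwInput}{Input}

\newcommand\A{\mathcal{A}}
\newcommand\C{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\GG{\mathcal{G}}
\newcommand\HH{\mathcal{H}}
\newcommand\TT{\mathcal{T}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathbb{I}}
\newcommand\err{\mathrm{err}}
\newcommand\mis{\mathrm{mis}}
\newcommand\vc{\mathtt{VC}}
\newcommand\List{\A_{\mathrm{List}}}

\title{The Logarithmic Overhead in Private\\ Realizable-to-Agnostic Transformations Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

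\begin{document}
\maketitle

\begin{abstract}
The transformation of \citet{li2025private} turns an $(\varepsilon,\delta)$-differentially private realizable learner with sample complexity $m$, for a class of VC dimension $d$, into a private agnostic learner with sample complexity $O(m+d\log(1/\alpha)/\alpha\varepsilon+d/\alpha^2)$. The first term is the cost of private realizable learning, and the last is the cost of non-private agnostic learning. We prove that the middle term is also necessary: $d\log(1/\alpha)$ cannot be replaced by any asymptotically smaller function, even if the given learner is proper and the resulting learner is unrestricted.

The proof separates the two learning problems. We construct binary classes whose private sample complexity is $O(d/\alpha\varepsilon)$ in the realizable setting and $\Omega(d\log\log(1/\alpha)/\alpha\varepsilon)$ in the agnostic setting. If the agnostic learner must output a concept or a majority vote of concepts, a second construction raises the gap to $\log(1/\alpha)$, which is the largest possible. With three labels, this larger gap holds against all learners. The separations use $\delta>0$, but $\delta$ may be exponentially small in $d$.
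\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006calibrating} limits the influence of any one record on the output of an algorithm. In private learning \citep{kasiviswanathan2011can}, the records are labeled examples and the output is a classifier. The labels may come from a concept in a known class $\C$, which is the \emph{realizable} setting. They may also be arbitrary, which is the \emph{agnostic} setting, and the learner then competes with the best concept in $\C$.

A private agnostic learner is both a private realizable learner and an agnostic learner, so it inherits the lower bounds for these two problems. A sequence of transformations \citep{beimel2015learning,alon2020closure,li2025private} has shown that little more is needed. The best of them \citep[Theorem~3.6]{li2025private} starts from an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-PAC learner with sample complexity $m$, where $\varepsilon\le1$. It produces an $(\varepsilon,\delta)$-DP $(O(\alpha),O(\beta+\delta n))$-agnostic learner with sample complexity
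\begin{equation}\label{eq:lwy}
n=O\left(m+\frac{\vc(\C)\log(1/\alpha)+\log(1/\beta)}{\alpha\varepsilon}+\frac{\vc(\C)+\log(1/\beta)}{\alpha^2}\right),
\end{equation}
and it preserves properness.

For $\delta\le\varepsilon$ and $\vc(\C)\ge2$, private realizable learning with expected error $\alpha$ already requires $\Omega(\vc(\C)/\alpha\varepsilon)$ examples \citep{dwork2018privacy,dagan2020pac}. So only the factor $\log(1/\alpha)$ separates \eqref{eq:lwy} from the statement that noise does not increase the cost of privacy. This factor enters through Sauer's lemma, and the corresponding factor can be removed in non-private PAC learning \citep{hanneke2016optimal}. One might therefore expect a lossless transformation, with sample complexity $O(m+\vc(\C)/\alpha^2)$ at constant confidence. We show that none exists.

\subsection{Results}

Our main result is that the middle term of \eqref{eq:lwy} is optimal. It concerns the sample complexities themselves, so it applies to every transformation, whether or not it uses the given learner as a black box.

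\begin{theorem}[Informal Version of Theorem~\ref{thm:opt}]\label{thm:intro-opt}
The bound \eqref{eq:lwy} becomes false if $\vc(\C)\log(1/\alpha)$ is replaced by an asymptotically smaller function of $\vc(\C)$ and $\alpha$. This holds even if the given learner is proper, the resulting learner may be improper, and the last term is replaced by an arbitrary function of $\vc(\C)$, $\alpha$ and $\beta$.
\end{theorem}

The proof constructs classes on which agnostic learning is harder than realizable learning by any prescribed factor. At one end of this family we obtain the following separation.

\begin{theorem}\label{thm:intro-sep}
For every sufficiently small $\alpha$ and every $d\ge4\log(1/\alpha)$, there is a finite binary class $\C$ with $\vc(\C)=\Theta(d)$ such that the following holds for all $\varepsilon\le1$ and $2^{-d}\varepsilon\le\delta\le\alpha\varepsilon/d$. Under $(\varepsilon,\delta)$-DP, the class has a proper realizable learner with sample complexity $O(d/\alpha\varepsilon)$, whereas every agnostic learner needs $\Omega(d\log\log(1/\alpha)/\alpha\varepsilon)$ examples.
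\end{theorem}

For $\varepsilon\le\alpha$, the lower bound exceeds $m+d/\alpha^2$ by a factor of $\Omega(\log\log(1/\alpha))$. The range of $\delta$ extends from about the inverse of the sample size down to values exponentially small in $d$.

For transformations that preserve properness, we determine the worst-case multiplicative loss.

\begin{theorem}[Informal Version of Theorem~\ref{thm:proper}]\label{thm:intro-proper}
There are binary classes of VC dimension $\Theta(d)$ that have private proper realizable learners with sample complexity $O(d/\alpha\varepsilon)$, but whose private proper agnostic learners need $\Omega(d\log(1/\alpha)/\alpha\varepsilon)$ examples. The lower bound extends to learners that output a weighted majority vote of any number of concepts. For a class with three labels, the same separation holds with no restriction on the agnostic learner.
\end{theorem}

\subsection{Related Work}

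\paragraph{Realizable versus agnostic learning:}
\citet{beimel2015learning} introduced the relabeling method for proper learners. \citet{alon2020closure} extended it to improper learners, and \citet{li2025private} removed a factor of $1/\varepsilon$ from the $\vc(\C)/\alpha^2$ term. In their study of pure DP, \citet{li2024improved} noted that no lower bound was known beyond the two inherited ones. \citet{yu2026neighborhood} recently proved that the private realizable and agnostic sample complexities of every binary class agree up to constants when $\varepsilon=1$, $\delta=n^{-p}$ for a fixed $p>1$, and the accuracy and confidence are fixed. Theorem~\ref{thm:intro-sep} shows that this agreement fails for small $\alpha$ and $\varepsilon$, even after adding the non-private cost. The recent lower bounds of \citet{dharangutte2026new,dharangutte2026sample} and \citet{stemmer2026refuting} already hold in the realizable setting, so they do not separate the two problems.

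\paragraph{Private selection:}
Our lower bounds reduce from selecting many high-scoring items, a problem studied by \citet{bafna2017price} and \citet{steinke2017tight}. We analyze it with the leave-one-out argument that underlies the generalization property of DP \citep{bassily2016algorithmic}. Our upper bounds use the known fact that selection under approximate DP is cheap when few candidates score well \citep{beimel2013private,chaudhuri2014large,bun2018composable}. The closest precedent for our realizable learners is the learner for lines of \citet{feldman2014sample}. There, the positive examples either occupy very few points or determine the target. We build classes in which such an alternative holds at many scales, and show that noise forces a learner to pay for all the scales.

\section{Preliminaries}

All domains and classes are finite, and $\log$ has base two. Labels are in $\{0,1\}$, except for one class in Section~\ref{sec:proper}. Each of our domains contains a dummy point $\diamond$ that every concept labels $0$. For a distribution $\D$ over examples, let $\err_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$. For a dataset $S$, let $\mis_S(h)$ be the number of examples in $S$ that $h$ mislabels. A distribution or dataset is \emph{realizable} if some concept makes no error on it.

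\begin{definition}[Learning]
Let $\A$ receive i.i.d.\ examples from $\D$ and output a hypothesis $h$. It is an \emph{$(\alpha,\beta)$-agnostic learner} for $\C$ if, for every $\D$,
\[
\Pr\left[\err_\D(h)\le\min_{c\in\C}\err_\D(c)+\alpha\right]\ge1-\beta.
\]
It is an \emph{$(\alpha,\beta)$-PAC learner} if this holds for every realizable $\D$. It is a \emph{realizable learner with expected error $\alpha$} if $\E[\err_\D(h)]\le\alpha$ for every realizable $\D$. It is \emph{proper} if it always outputs a concept in $\C$.
\end{definition}

We state upper bounds in terms of expected error. By Markov's inequality, expected error $\alpha\beta$ gives an $(\alpha,\beta)$-PAC learner.

\begin{definition}[Differential Privacy \citep{dwork2006calibrating,dwork2006our}]
Two datasets of equal size are \emph{neighboring} if they differ in one entry. An algorithm $\A$ is $(\varepsilon,\delta)$-DP if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all neighboring $S,S'$ and all events $O$.
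\end{definition}

Privacy is required on all datasets, including those that are not realizable. A function of the dataset has \emph{sensitivity} $\Delta$ if it changes by at most $\Delta$ between neighboring datasets. Besides post-processing and basic composition, we use two standard tools.

\begin{lemma}[Exponential Mechanism \citep{mcsherry2007mechanism}]\label{lem:exp}
For every finite class $\GG$, there is a $(1,0)$-DP algorithm that, with probability at least $1-\beta$, outputs $h\in\GG$ with $\mis_S(h)\le\min_{c\in\GG}\mis_S(c)+2\ln(|\GG|/\beta)$.
\end{lemma}

\begin{lemma}[Subsampling \citep{kasiviswanathan2011can,balle2018privacy}]\label{lem:sub}
Running an $(\varepsilon_0,\delta_0)$-DP algorithm on $t$ out of $m$ entries, drawn uniformly without replacement, is $\left(\frac tm(e^{\varepsilon_0}-1),\frac tm\delta_0\right)$-DP.
\end{lemma}

The next two lemmas let us count mistakes on a fixed dataset at a constant level of privacy. The first is used for upper bounds.

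\begin{lemma}\label{lem:topac}
Let $\alpha,\varepsilon\le1$, $R\ge1$ and $\gamma\le\alpha/24$. Suppose a proper $(2,\gamma)$-DP algorithm makes at most $R$ mistakes with probability at least $1-\gamma$ on every realizable dataset. Then there is a proper $(\varepsilon,\varepsilon\gamma)$-DP realizable learner with expected error $\alpha$ and sample complexity $O(R/\alpha\varepsilon)$.
\end{lemma}

\begin{proof}
Run the algorithm on a random subsample of $t=\lceil16R/\alpha\rceil$ out of $\lceil7t/\varepsilon\rceil$ examples, and call its output $h$. Privacy follows from Lemma~\ref{lem:sub}. Suppose the $i$th example of the subsample is replaced by a fresh one. The resulting output has the same law as $h$ and is independent of the removed example, so it mislabels that example with probability $\E[\err_\D(h)]$. Applying privacy to this event and averaging over $i$ gives
\[
\E[\err_\D(h)]\le e^2(R/t+\gamma)+\gamma\le\alpha.\qedhere
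\]
\end{proof}

The second is a form of the resampling lemma of \citet{bun2015differentially} that is convenient to iterate.

\begin{lemma}\label{lem:resample}
Let $\A$ be $(\varepsilon,\delta)$-DP on datasets of size $n$, where $\varepsilon\le1$. Let $K\ge\max(2,9\varepsilon n)$ and $\tau=\delta/\varepsilon$. Given a dataset of size $K$, let $\A'$ draw $n$ entries uniformly with replacement and run $\A$ on them. Then, for all neighboring $S,S'$ and all events $O$,
\[
\Pr[\A'(S)\in O]+\tau\le\sqrt2\left(\Pr[\A'(S')\in O]+\tau\right).
\]
\end{lemma}

\begin{proof}
The inequality $p\le e^\varepsilon p'+\delta$ implies $p+\tau\le e^\varepsilon(p'+\tau)$. Let $Y$ be the number of times the differing entry is drawn. Let $q_y$ and $q'_y$ be the probabilities of $O$ on the two inputs conditioned on $Y=y$, so that $q_0=q'_0$. Redrawing these $y$ entries from the other $K-1$ indices shows that
\[
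q_y+\tau\le e^{\varepsilon y}(q_0+\tau)\qquad\text{and}\qquad q'_y+\tau\ge e^{-\varepsilon y}(q_0+\tau).
\]
Since $Y$ is binomial with mean $n/K$, we have $\E[e^{\varepsilon Y}]\le e^{2\varepsilon n/K}$ and $\E[e^{-\varepsilon Y}]\ge e^{-\varepsilon n/K}$. The ratio of these bounds is at most $e^{1/3}\le\sqrt2$.
\end{proof}

\section{The Lower Bound}\label{sec:main}

We first describe the idea. At a constant level of privacy, selecting $k$ heavy points from about $k2^L$ candidates costs about $kL$ mistakes. This cost is unchanged if we double $k$ and halve $L$. We nest $J$ selection problems related in this way, so that the points chosen in one problem determine the candidates for the next. In the agnostic setting all $J$ problems can be posed at once, and their costs add up.

In the realizable setting, the positive examples carry additional information. If they occupy many distinct points, they lie in very few of the candidate sets. Approximate DP then allows the learner to identify the early choices almost for free. If they are concentrated on few points, the later choices are irrelevant. In both cases the learner pays for only one of the $J$ problems. Noise removes this information by placing positive examples throughout the domain.

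We begin with the tool for the agnostic lower bounds. It describes datasets on which a hypothesis pays $1$ for each selected item and receives a reward $w_i$ for item $i$.

\begin{definition}[Selection Instance]
Let $\HH\supseteq\C$ be a hypothesis class. A \emph{selection instance} of size $N$ for $\HH$ consists of sets $B_1,R_1,\dots,B_N,R_N$ of at most two examples each, together with a set $I(h)\subseteq[N]$ for each $h\in\HH$. For $w\in\mathbb Z_{\ge0}^N$, let $S_w$ contain one copy of each $B_i$ and $w_i$ copies of each $R_i$. Define the \emph{gain} of $h$ by
\[
g_w(h)=\sum_{i\in I(h)}(w_i-1).
\]
We require that, for every $w$, the sum $\mis_{S_w}(h)+g_w(h)$ is the same for all $h\in\HH$.
\end{definition}

If the rewards are independent and have light enough tails, a private algorithm is unlikely to achieve any positive gain. Its excess error is then at least the whole gain of the best concept.

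\begin{lemma}[Hardness of Selection]\label{lem:hard}
Fix a selection instance of size $N$ for $\HH$. Let $w_1,\dots,w_N$ be i.i.d.\ with $\E[w_i2^{w_i}]\le1/8$. Suppose that with probability at least $3/4$, some concept has gain at least $G>0$. If $\varepsilon\le1$, $\alpha\le G/8N$ and $\delta\le\varepsilon/N$, then every $(\varepsilon,\delta)$-DP $(\alpha,1/2)$-agnostic learner for $\C$ with outputs in $\HH$ has sample complexity
\[
n\ge\frac{G}{18\alpha\varepsilon}.
\]
\end{lemma}

\begin{proof}
Suppose a learner $\A$ uses fewer examples, and set $K=\lceil G/2\alpha\rceil$. Then $K\ge\max(4N,9\varepsilon n)$ and $\alpha K<G$. Call $w$ \emph{admissible} if $\sum_iw_i\le N$. For admissible $w$, the dataset $S_w$ has at most $4N$ examples. Pad it to size $K$ with copies of $(\diamond,0)$, and let $h$ be the output of the algorithm $\A'$ of Lemma~\ref{lem:resample} on the padded dataset. Let $E$ be the event that $w$ is admissible and $g_w(h)>0$.

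We first bound $\Pr[E]$ from below. Since $\E[w_i]\le1/16$, the vector $w$ is admissible with probability at least $15/16$. Fix an admissible $w$ for which some concept has gain at least $G$, and apply the guarantee of $\A$ to the uniform distribution over the padded dataset. With probability at least $1/2$, the output makes at most $\alpha K<G$ more mistakes than this concept. Concepts make no mistakes on the padding, so in this case $g_w(h)>0$. Hence
\[
\Pr[E]\ge\frac12\left(\frac34-\frac1{16}\right)>\frac13.
\]

For the upper bound, draw a uniformly random element of $I(h)$, drawing nothing if this set is empty. Let $\pi_i(w)$ be the probability that $i$ is drawn, and put $\pi_i(w)=0$ if $w$ is not admissible. On $E$, the average of $w_i$ over $i\in I(h)$ exceeds $1$. Therefore
\[
\Pr[E]\le\sum_i\E[w_i\pi_i(w)].
\]
Let $w^{(i)}$ be $w$ with its $i$th coordinate set to zero. If $w$ is admissible, so is $w^{(i)}$, and their padded datasets differ in at most $2w_i$ entries after reordering. The algorithm $\A'$ ignores the order of its input, so Lemma~\ref{lem:resample} gives
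\[
\pi_i(w)\le2^{w_i}\left(\pi_i(w^{(i)})+\tau\right).
\]
This inequality is trivial when $w$ is not admissible. The vector $w^{(i)}$ is independent of $w_i$, and
\[
\E[\pi_i(w^{(i)})]=\E[\pi_i(w)\mid w_i=0]\le\frac{16}{15}\E[\pi_i(w)].
\]
Using $\sum_i\pi_i(w)\le1$ and $N\tau\le1$, we obtain
\[
\Pr[E]\le\frac18\sum_i\left(\frac{16}{15}\E[\pi_i(w)]+\tau\right)\le\frac18\cdot\frac{31}{15}<\frac13,
\]
a contradiction.
\end{proof}

We turn to the realizable learner, shown in Algorithm~\ref{alg:list}. Write $\C=\bigcup_{v\in V}\C_v$ as a union of nonempty subclasses. Suppose a function $\rho(S,v)$ measures the evidence in $S$ for the index $v$. The learner selects an index that has positive evidence and whose subclass fits the data. It then learns within that subclass. We write $(z)_+=\max(z,0)$.

\begin{algorithm}[t]
\caption{$\List$}\label{alg:list}
\DontPrintSemicolon
\KwInput{Dataset $S$, subclasses $(\C_v)_{v\in V}$, function $\rho$, parameters $N,T,\gamma$}
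For each $v\in V$, set $q_v=\big(\min\{\rho(S,v),\ 2T-\min_{c\in\C_v}\mis_S(c)\}\big)_+$\;
Let $q^*$ be the $(N+1)$st largest of these scores, or $0$ if $|V|\le N$\;
Set $W_v=\exp((q_v-q^*)_+/4)-1$ for $v\in V$, and set $W_\bot=N/\gamma$\;
Draw $v\in V\cup\{\bot\}$ with probability proportional to $W_v$\;
If $v=\bot$, output a fixed concept; otherwise run the exponential mechanism on $\C_v$\;
\end{algorithm}

\begin{lemma}[Privacy and Utility of $\List$]\label{lem:list}
Let $N$ be a positive integer, $\gamma\in(0,1)$ and $T\ge8\ln(2N/\gamma)$. Suppose $\rho(\cdot,v)$ has sensitivity $1$ for every $v$. Then $\List$ is $(2,\gamma)$-DP. Suppose further that $S$ satisfies the following conditions:
\begin{enumerate}
\item[(a)] At most $N$ indices have $\rho(S,v)>0$.
\item[(b)] Some index has $\rho(S,v)\ge T$ and $\min_{c\in\C_v}\mis_S(c)\le T$.
\end{enumerate}
Then, with probability at least $1-\gamma$, the output makes at most $2T+2\ln(2\max_v|\C_v|/\gamma)$ mistakes on $S$.
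\end{lemma}

\begin{proof}
On every dataset, at most $N$ indices in $V$ have positive weight. Each $q_v$ has sensitivity $1$, and so does $q^*$. Thus the weights $W,W'$ on neighboring datasets satisfy $W_v+1\le\sqrt e\,(W'_v+1)$, which implies
\[
W_v\le\sqrt e\,W'_v+(\sqrt e-1)\,\I[W_v>0]\qquad(v\in V).
\]
The same holds with $W$ and $W'$ exchanged. Let $Z,Z'$ be the total weights, including that of $\bot$. Summing the exchanged inequality and using $W_\bot\ge N$ gives $Z'\le\sqrt e\,Z$. For every $O\subseteq V\cup\{\bot\}$, it follows that
\[
\frac{W(O)}Z\le\frac{\sqrt e\,W'(O)+N}Z\le e\,\frac{W'(O)}{Z'}+\gamma.
\]
So the choice of $v$ is $(1,\gamma)$-DP. Composition with Lemma~\ref{lem:exp} proves the privacy claim.

Condition (a) gives $q^*=0$. Condition (b) then gives an index of weight at least $e^{T/4}-1\ge2N/\gamma^2$, so $\bot$ is drawn with probability at most $\gamma/2$. Any other index that can be drawn has $q_v>0$, so its subclass contains a concept with fewer than $2T$ mistakes. Lemma~\ref{lem:exp} with $\beta=\gamma/2$ completes the proof.
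\end{proof}

In both of our constructions, $V$ is the node set of a random tree, and condition (a) comes from the following branching argument. The bound does not depend on the depth of the tree.

\begin{lemma}[Few Marked Nodes]\label{lem:tree}
Assign random states to the nodes of a finite rooted tree from the root downwards, drawing the states of the children independently given the state of their parent. Consider at most $3^N$ rules, each of which decides from a node's depth and state whether to mark it. Suppose that each rule marks the root and the parent of every marked node. Suppose also that, under each rule and given any state of a node, the expected number of its marked children is at most $1/16$. Then, with probability at least $1-(3e/16)^N$, no rule marks more than $N$ nodes.
\end{lemma}

\begin{proof}
Fix a rule. Starting from the root, repeatedly take a marked node that has been found but not yet expanded, and reveal the states of its children. Let $Y_t$ be the number of marked children found in step $t$, with $Y_t=0$ after the process ends. The process finds all marked nodes. If there are more than $N$, it does not end within $N$ steps, so $Y_1+\dots+Y_N\ge N$.

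Given the past, $Y_t$ is a sum of independent indicators with total mean at most $1/16$. Hence the conditional expectation of $16^{Y_t}$ is at most $e^{15/16}\le e$. Markov's inequality gives $\Pr[Y_1+\dots+Y_N\ge N]\le(e/16)^N$, and a union bound over the rules finishes the proof.
\end{proof}

We now construct the class. Fix integers $J\ge1$ and $k\ge4$, and a multiple $L$ of $2^J$ with $L\ge2^{J+3}$. For $j\in[J]$, set
\[
k_j=2^jk,\qquad\ell_j=2^{-j}L,\qquad N_j=k_j4^{\ell_j}.
\]
Thus $k_j\ell_j=kL$ and $\ell_j\ge8\cdot2^{J-j}$. Let $N=N_1=2k2^L$ and $d=8k_J$. The domain is $[N]\cup\{\diamond\}$, and we identify a hypothesis with the set of points it labels $1$.

Build a tree with levels $1,\dots,J$, in which a node $v$ at level $j$ holds a set $U_v$ of size $N_j$. The root holds $[N]$. If $j<J$, then $v$ has one child for each $k_j$-element set $Z\subseteq U_v$. That child holds $Z$ together with an independent, uniformly random subset of $U_v\setminus Z$ of size $N_{j+1}-k_j$. For $v$ at level $j$, define
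\[
\C_v=\{c\subseteq U_v:|c|\le8k_j\},\qquad\text{and let}\qquad\C=\bigcup_v\C_v.
\]
No concept has more than $d$ points, and any $d$ points in the set of a leaf are shattered. Hence $\vc(\C)=d$. Moreover,
\begin{equation}\label{eq:size}
|\C_v|\le\left(\frac{eN_j}{8k_j}\right)^{8k_j}\le2^{16kL}.
\end{equation}

\begin{claim}\label{cla:few}
The tree can be chosen so that the following holds for every $P\subseteq[N]$ with $|P|\le d$. Mark the root, and mark a node $v$ at level $j+1$ if $|P\cap U_v|>8k_j$. Then at most $N$ nodes are marked.
\end{claim}

\begin{proof}
The parent of a marked node is marked, because the sets shrink and the thresholds grow along each path. Consider a child of a node at level $j$, and put $r=7k_j$. If the child is marked, its random part contains at least $r$ points of $P$. A given set of $r$ points lies in this random part with probability at most $(N_{j+1}/N_j)^r=(2\cdot2^{-\ell_j})^r$. Since $2ed/r=(16e/7)2^{J-j}\le\ell_j\le2^{\ell_j/2}$, the child is marked with probability at most
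\[
\binom dr\left(2\cdot2^{-\ell_j}\right)^r\le\left(\frac{2ed}r\,2^{-\ell_j}\right)^r\le2^{-7kL/2}.
\]
The number of children is $\binom{N_j}{k_j}\le(e4^{\ell_j})^{k_j}\le2^{3kL}$. The expected number of marked children is therefore at most $2^{-kL/2}\le1/16$. There are at most $2^N$ choices of $P$, so Lemma~\ref{lem:tree} applies.
\end{proof}

Fix such a tree. The next claim shows that a single concept can collect the rewards of all $J$ levels. Let $\xi_{x,j}$, for $x\in[N]$ and $j\in[J]$, be independent indicators with $\Pr[\xi_{x,j}=1]=2\cdot4^{-\ell_j}$. Set $w_x=\max_j\ell_j\xi_{x,j}$.

\begin{claim}\label{cla:gain}
We have $\E[w_x2^{w_x}]\le1/8$. With probability at least $3/4$, some $c\in\C$ satisfies $\sum_{x\in c}(w_x-1)\ge JkL/4$.
\end{claim}

\begin{proof}
We have $\E[w_x2^{w_x}]\le\sum_{j=1}^J2\ell_j2^{-\ell_j}$. The last term is at most $1/16$, and each other term is at most half of the next one. This proves the first statement.

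For the second, start with $Z_0=\emptyset$ and let $v_1$ be the root. Before step $j$, we have a node $v_j$ at level $j$ and a set $Z_{j-1}\subseteq U_{v_j}$ of size at most $k_j/2$. Both are determined by the indicators of the earlier levels. Conditioned on those indicators, the number of $x\in U_{v_j}$ with $\xi_{x,j}=1$ is binomial with mean $2k_j$. By the Chernoff bound, it is at least $k_j$ except with probability $e^{-k_j/4}\le e^{-2^j}$. In that case, add such points to $Z_{j-1}$ until we obtain a set $Z_j$ of size $k_j$. If $j<J$, let $v_{j+1}$ be the child of $v_j$ corresponding to $Z_j$.

All steps succeed with probability at least $1-\sum_{j\ge1}e^{-2^j}\ge3/4$. Then $Z_J\in\C_{v_J}$. Step $j$ added at least $k_j/2$ points with $w_x\ge\ell_j$, so
\[
\sum_{x\in Z_J}(w_x-1)\ge\sum_{j=1}^J\frac{k_j}2(\ell_j-1)\ge\frac{JkL}4.\qedhere
\]
\end{proof}

We can now prove the separation.

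\begin{theorem}\label{thm:sep}
Let $J\ge1$ and $k\ge4$ be integers, and let $L\ge2^{J+3}$ be a multiple of $2^J$. There is a finite binary class of VC dimension $d=2^{J+3}k$ such that the following hold for all $\varepsilon\le1$, $\alpha\le2^{-L-2}$ and $0<\delta\le\alpha\varepsilon/d$.
\begin{enumerate}
\item It has a proper $(\varepsilon,\delta)$-DP realizable learner with expected error $\alpha$ and sample complexity
\[
O\left(\frac{kL+\log(\varepsilon/\delta)}{\alpha\varepsilon}\right),
\]
where the hidden constant is absolute.
\item Every $(\varepsilon,\delta)$-DP $(\alpha,1/2)$-agnostic learner for it, proper or not, has sample complexity at least
\[
\frac{JkL}{72\,\alpha\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, let $\gamma=\delta/\varepsilon\le\alpha/24$ and $T=\lceil8\ln(2N/\gamma)\rceil$. Set $\rho(S,v)=T$ at the root. For $v$ at level $j+1$, set
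\[
\rho(S,v)=\min_{Z\subseteq U_v,\ |Z|\le8k_j}\#\{\text{examples $(x,1)$ in $S$ with }x\in U_v\setminus Z\},
\]
where examples are counted with multiplicity. This function has sensitivity $1$.

We verify the conditions of Lemma~\ref{lem:list} for a dataset $S$ labeled by a concept $c\in\C_u$. Let $P\subseteq c$ be the set of points that carry a positive example. A node has $\rho(S,v)>0$ exactly when it is marked in Claim~\ref{cla:few}. This gives (a).

For (b), let $v$ be the last node on the path from the root to $u$ with $\rho(S,v)\ge T$, and let $j$ be its level. If $v=u$, then $\C_v$ contains $c$. Otherwise the next node $v'$ on the path has $\rho(S,v')<T$. Let $Z$ attain the minimum in the definition of $\rho(S,v')$. Since $Z\subseteq U_{v'}\subseteq U_v$ and $|Z|\le8k_j$, we have $Z\cap P\in\C_v$. This concept labels all negative examples correctly. It misses fewer than $T$ positive examples, because $P\subseteq U_u\subseteq U_{v'}$. This gives (b).

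By Lemma~\ref{lem:list} and \eqref{eq:size}, the algorithm $\List$ makes $O(kL+\log(1/\gamma))$ mistakes with probability at least $1-\gamma$. Lemma~\ref{lem:topac} now proves the first part.

For the second part, let $\HH$ contain all hypotheses. Take $B_x=\{(x,0)\}$, $R_x=\{(x,1)\}$ and $I(h)=h\cap[N]$. Then $\mis_{S_w}(h)+g_w(h)=\sum_xw_x$, so this is a selection instance. By Claim~\ref{cla:gain}, we may take $G=JkL/4$ in Lemma~\ref{lem:hard}. Its remaining conditions hold because
\[
\frac G{8N}=\frac{JL}{64\cdot2^L}\ge2^{-L-2}\ge\alpha\qquad\text{and}\qquad N\le\frac d\alpha\le\frac\varepsilon\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-sep}]
Let $L$ be the largest power of two that is at most $\log(1/\alpha)-2$. Apply Theorem~\ref{thm:sep} with $J=\log L-3$ and $k=\lfloor d/L\rfloor\ge4$. The resulting class has VC dimension $kL\in[d/2,d]$. We also have $J=\Omega(\log\log(1/\alpha))$ and $\log(\varepsilon/\delta)\le d$, which gives both bounds.
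\end{proof}

To prove that \eqref{eq:lwy} is optimal, we instead take $J$ to be a large constant. The agnostic lower bound is then proportional to $\vc(\C)\log(1/\alpha)/\alpha\varepsilon$, and it is too large to be absorbed by the term $O(m)$.

\begin{theorem}\label{thm:opt}
Let $A\ge1$, let $f(d,\alpha)$ be nondecreasing in $d$, and let $F$ be any real-valued function. Suppose the following holds for all finite binary classes $\C$ and all $\alpha,\beta,\varepsilon,\delta\in(0,1)$. Whenever $\C$ has a proper $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-PAC learner with sample complexity $m$, it has an $(\varepsilon,\delta)$-DP $(A\alpha,A(\beta+\delta n))$-agnostic learner with sample complexity
\[
n\le Am+\frac{f(\vc(\C),\alpha)+A\log(1/\beta)}{\alpha\varepsilon}+F(\vc(\C),\alpha,\beta).
\]
Then $f(d,\alpha)\ge c\,d\log(1/\alpha)$ for all $d\ge d_0$ and $\alpha\le\alpha_0$, where $c,d_0,\alpha_0>0$ depend only on $A$.
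\end{theorem}

\begin{proof}
Let $\beta=1/4A$, and let $J$ be a constant to be chosen in terms of $A$. Take any $k\ge4$ and put $d=2^{J+3}k$. Let $L$ be the largest multiple of $2^J$ with $A\alpha\le2^{-L-2}$. If $\alpha$ is small enough in terms of $A$ and $J$, then $\alpha\le\beta$, $L\ge2^{J+3}$ and $\frac12\log(1/\alpha)\le L\le\log(1/\alpha)$. Choose $\varepsilon<1$ with $F(d,\alpha,\beta)\le1/\varepsilon$, and set $\delta=\alpha^2\varepsilon/d$. Then
\[
\log(\varepsilon/\delta)=2\log(1/\alpha)+J+3+\log k=O(kL)
\]
with an absolute constant.

Consider the class of Theorem~\ref{thm:sep}. The first part of that theorem, applied with expected error $\alpha\beta$, gives a proper private $(\alpha,\beta)$-PAC learner with $m=O(AkL/\alpha\varepsilon)$. Suppose that $f(d,\alpha)\le kL$. Our assumption then gives an agnostic learner with
\[
n\le\frac{A'kL}{\alpha\varepsilon},
\]
where $A'$ depends only on $A$, and in particular not on $J$. For small enough $\alpha$, we have $\delta n\le A'\alpha\log(1/\alpha)\le\beta$. So this is an $(A\alpha,1/2)$-agnostic learner, and the second part of Theorem~\ref{thm:sep} gives $n\ge JkL/(72A\alpha\varepsilon)$. Choosing $J>72AA'$ yields a contradiction.

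Thus $f(2^{J+3}k,\alpha)>kL$ for every $k\ge4$. By monotonicity, $f(d,\alpha)\ge2^{-J-5}d\log(1/\alpha)$ for every $d\ge2^{J+5}$.
\end{proof}

\section{Proper Learners and Three Labels}\label{sec:proper}

In this section we obtain the full multiplicative gap of $\log(1/\alpha)$. A \emph{monotone combination} of concepts is a hypothesis $x\mapsto\phi(c_1(x),\dots,c_t(x))$, where $t$ is arbitrary and $\phi$ is a monotone Boolean function. This includes single concepts and majority votes with nonnegative weights.

\begin{theorem}\label{thm:proper}
For every sufficiently large integer $d$, there are a finite binary class $\C$ with $\vc(\C)=\Theta(d)$ and a finite class $\TT$ with three labels such that the following hold for all $\varepsilon\le1$, $2^{-d}\le\alpha\le2^{-14}$ and $4^{-d}\varepsilon\le\delta\le\alpha\varepsilon/d$.
\begin{enumerate}
\item Each class has a proper $(\varepsilon,\delta)$-DP realizable learner with expected error $\alpha$ and sample complexity $O(d/\alpha\varepsilon)$.
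\item Every $(\varepsilon,\delta)$-DP $(\alpha,1/2)$-agnostic learner for $\TT$ has sample complexity $\Omega(d\log(1/\alpha)/\alpha\varepsilon)$. So does every such learner for $\C$ that outputs monotone combinations of concepts.
\end{enumerate}
\end{theorem}

We use the labels $0$, $1$ and $*$, and a hypothesis selects the positions that it labels $*$. An agnostic dataset can charge for a star at position $i$ by containing both $(i,0)$ and $(i,1)$. This reveals nothing about the best concept. A realizable dataset can charge for a star only by revealing the target's bit at that position. We choose these bits at random along a tree, so that revealing many of them also reveals the target's ancestors.

Set
\[
N=4^d,\qquad T=24d,\qquad s=28d.
\]
Build a tree of depth $d^2$ in which every internal node has $10^d$ children. Each node $v$ holds a string $(v_1,\dots,v_N)\in\{0,1,*\}^N$, and $U_v$ denotes the set of its starred positions. The root holds only stars. A child copies the bits of its parent. Independently, it replaces each star of its parent by $0$, $1$ or $*$ with probabilities $2/5$, $2/5$ and $1/5$.

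For $P\subseteq[N]$ and $\sigma\in\{0,1\}^P$, we say that $(P,\sigma)$ \emph{marks} the root and every node $v$ with
\[
|P\cap U_v|>s\qquad\text{and}\qquad|\{i\in P:v_i=\sigma_i\}|<T.
\]

\begin{claim}\label{cla:tree2}
For large $d$, the tree can be chosen with the following two properties.
\begin{enumerate}
\item[(i)] Every pair $(P,\sigma)$ marks at most $N$ nodes.
\item[(ii)] Every nonempty $Z\subseteq[N]$ with $|Z|\le d$ equals $U_v$ for some node $v$.
\end{enumerate}
\end{claim}

\begin{proof}
There are $3^N$ pairs $(P,\sigma)$, and each marks the parent of every node that it marks. Fix a pair and consider a child of a node $v$. Among the positions $i\in P\cap U_v$, let $X$ count those that remain starred and let $Y$ count those that become $\sigma_i$. Then
\[
\E[2^{X-Y}]=\left(\frac15\cdot2+\frac25\cdot\frac12+\frac25\right)^{|P\cap U_v|}=1.
\]
A marked child has $X-Y>s-T=4d$. So the expected number of marked children is at most $10^d2^{-4d}\le1/16$. By Lemma~\ref{lem:tree}, property (i) holds with probability $1-o(1)$.

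For (ii), fix $Z$ and descend from the root, always moving to the first child that keeps all of $Z$ starred. At each step, no such child exists with probability at most $(1-5^{-d})^{10^d}\le e^{-2^d}$. The path depends only on the coordinates in $Z$. Given that it reaches a leaf, each other position is therefore starred in that leaf with probability $5^{-d^2}$. There are at most $N^d=4^{d^2}$ sets $Z$, so (ii) fails with probability at most
\[
4^{d^2}\left(d^2e^{-2^d}+4^d5^{-d^2}\right)=o(1).\qedhere
\]
\end{proof}

Fix such a tree. Also fix a set $Q\subseteq\{0,1,*\}^N$ of at most $6^s$ strings that realizes every pattern on every $s$ positions. Such a set exists, since $6^s$ uniformly random strings fail with probability at most $(3N)^se^{-2^s}<1$. Let $\GG_v$ consist of the strings that agree with $v$ outside $U_v$ and with some member of $Q$ on $U_v$. If $|U_v|\le s$, then $\GG_v$ contains the string of $v$ itself. The three-label class is $\TT=\bigcup_v\GG_v$, on the domain $[N]\cup\{\diamond\}$.

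The binary class $\C$ has two points $i^-,i^+$ at each position $i\in[N]$, in addition to $\diamond$. It consists of the strings of $\TT$, with the symbol at position $i$ encoded on $(i^-,i^+)$ as
\[
0\mapsto(0,0),\qquad *\mapsto(0,1),\qquad1\mapsto(1,1).
\]
We use the same notation for a string and its encoding. In both classes, every example at position $i$ is mislabeled by at least one of the two symbols $0$ and $1$.

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
We prove the first part for both classes together. Let $\C_v$ be the union of $\GG_v$ and the sets $\GG_{v'}$ for the children $v'$ of $v$. Then $|\C_v|\le(10^d+1)6^s=2^{O(d)}$. Let $a(S,v)$ be the number of examples at positions in $[N]\setminus U_v$ that the string of $v$ mislabels, and let
\[
r(S,v)=\min_{Z\subseteq U_v,\ |Z|\le s}\#\{\text{examples in $S$ at positions in }U_v\setminus Z\}.
\]
Set $\rho(S,v)=T$ at the root, and $\rho(S,v)=\min\{r(S,v),\,T-a(S,v)\}$ at all other nodes. This function has sensitivity $1$.

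To verify condition (a) of Lemma~\ref{lem:list}, let $P$ be the set of positions that carry an example. For each $i\in P$, choose a bit $\sigma_i$ that mislabels some example at position $i$. If $v$ is not the root and $\rho(S,v)>0$, then $|P\cap U_v|>s$ and $|\{i\in P:v_i=\sigma_i\}|\le a(S,v)<T$. So $v$ is marked, and Claim~\ref{cla:tree2}(i) gives (a).

For (b), suppose $S$ is labeled by $c\in\GG_u$. Every node $v$ on the path from the root to $u$ agrees with $c$ outside $U_v$, and so has $a(S,v)=0$. Let $v$ be the last node on this path with $\rho(S,v)\ge T$. If $v=u$, then $c\in\C_v$. Otherwise the next node $v'$ has $r(S,v')<T$. Let $Z$ attain this minimum. By the choice of $Q$, some string in $\GG_{v'}\subseteq\C_v$ agrees with $c$ on $Z$. It also agrees with $c$ outside $U_{v'}$, so it makes fewer than $T$ mistakes. This gives (b).

Take $\gamma=4^{-d}$. For large $d$, we have $T\ge8\ln(2N/\gamma)$ and $\gamma\le\alpha/24$. By Lemma~\ref{lem:list}, the algorithm $\List$ makes $O(d)$ mistakes with probability at least $1-\gamma$. Since $\varepsilon\gamma\le\delta$, Lemma~\ref{lem:topac} proves the first part.

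In particular, $O(d)$ examples suffice to learn $\C$ with expected error $2^{-14}$. Any such learner needs $\Omega(\vc(\C))$ examples \citep{ehrenfeucht1989general}, so $\vc(\C)=O(d)$. The strings of $Q$ belong to the class and shatter $s$ points, so $\vc(\C)=\Theta(d)$.

For the second part, let $\ell=\lfloor\frac12\log(1/\alpha)\rfloor-1\ge6$ and $N'=d4^\ell/2$. Note that $N'\le d/\alpha\le N$. We define selection instances on the first $N'$ positions. For $\TT$, let $\HH$ contain all hypotheses, and take
\[
B_i=\{(i,0),(i,1)\},\qquad R_i=\{(i,*)\},\qquad I(h)=\{i\le N':h(i)=*\}.
\]
For $\C$, let $\HH$ contain all hypotheses with $h(i^-)\le h(i^+)$ for every $i$. This includes all monotone combinations of concepts. Take
\[
B_i=\{(i^-,1),(i^+,0)\},\qquad R_i=\{(i^-,0),(i^+,1)\},\qquad I(h)=\{i\le N':h(i^-)<h(i^+)\}.
\]
In both cases, a hypothesis $h\in\HH$ makes $2$ mistakes at position $i$ if $i\in I(h)$, and $1+w_i$ mistakes otherwise. Hence $\mis_{S_w}(h)+g_w(h)=\sum_i(1+w_i)$, as required.

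Independently for each $i\le N'$, let $w_i=\ell$ with probability $4^{-\ell}$, and let $w_i=0$ otherwise. Then $\E[w_i2^{w_i}]=\ell2^{-\ell}\le1/8$. The size of $Z=\{i:w_i=\ell\}$ is binomial with mean $d/2$. By Chebyshev's inequality, it lies in $[d/4,d]$ with probability at least $1-8/d\ge3/4$. In that case, Claim~\ref{cla:tree2}(ii) provides a concept whose starred positions are exactly $Z$. Its gain is at least $d(\ell-1)/4\ge d\ell/5$.

Put $G=d\ell/5$. We have $G/8N'=\ell4^{-\ell}/20\ge4^{-\ell-1}\ge\alpha$ and $\delta\le\varepsilon/N'$. Lemma~\ref{lem:hard} therefore gives
\[
n\ge\frac{d\ell}{90\,\alpha\varepsilon}=\Omega\left(\frac{d\log(1/\alpha)}{\alpha\varepsilon}\right).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2020)]{alon2020closure}
N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. In \emph{COLT}, 2020.

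\bibitem[Bafna and Ullman(2017)]{bafna2017price}
M.~Bafna and J.~Ullman. The price of selection in differential privacy. In \emph{COLT}, 2017.

\bibitem[Balle et~al.(2018)]{balle2018privacy}
B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem[Bassily et~al.(2016)]{bassily2016algorithmic}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[Beimel et~al.(2013)]{beimel2013private}
A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.

\bibitem[Beimel et~al.(2015)]{beimel2015learning}
A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. In \emph{SODA}, 2015.

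\bibitem[Bun et~al.(2015)]{bun2015differentially}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem[Bun et~al.(2018)]{bun2018composable}
M.~Bun, C.~Dwork, G.~Rothblum, and T.~Steinke. Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem[Chaudhuri et~al.(2014)]{chaudhuri2014large}
K.~Chaudhuri, D.~Hsu, and S.~Song. The large margin mechanism for differentially private maximization. In \emph{NIPS}, 2014.

\bibitem[Dagan and Feldman(2020)]{dagan2020pac}
Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. In \emph{COLT}, 2020.

\bibitem[Dharangutte and Sanyal(2026a)]{dharangutte2026new}
P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.

\bibitem[Dharangutte and Sanyal(2026b)]{dharangutte2026sample}
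P.~Dharangutte and A.~Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950, 2026.

\bibitem[Dwork and Feldman(2018)]{dwork2018privacy}
C.~Dwork and V.~Feldman. Privacy-preserving prediction. In \emph{COLT}, 2018.

\bibitem[Dwork et~al.(2006a)]{dwork2006calibrating}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2006b)]{dwork2006our}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht1989general}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.

\bibitem[Feldman and Xiao(2014)]{feldman2014sample}
V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. In \emph{COLT}, 2014.

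\bibitem[Hanneke(2016)]{hanneke2016optimal}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17(38), 2016.

\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan2011can}
S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[Li et~al.(2024)]{li2024improved}
B.~Li, W.~Wang, and P.~Ye. Improved bounds for pure private agnostic learning: Item-level and user-level privacy. In \emph{ICML}, 2024. arXiv:2407.20640.

\bibitem[Li et~al.(2025)]{li2025private}
B.~Li, W.~Wang, and P.~Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. In \emph{COLT}, 2025. arXiv:2510.01291.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007mechanism}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

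\bibitem[Steinke and Ullman(2017)]{steinke2017tight}
T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. In \emph{FOCS}, 2017.

\bibitem[Stemmer and Tsfadia(2026)]{stemmer2026refuting}
U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\bibitem[Yu et~al.(2026)]{yu2026neighborhood}
H.~Yu, B.~Deng, and X.~Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893, 2026.

\end{thebibliography}

\appendix
\section{Discussion on the Remaining Gaps}

Theorem~\ref{thm:opt} settles the additive overhead $\vc(\C)\log(1/\alpha)/\alpha\varepsilon$ for unrestricted learners, and Theorem~\ref{thm:proper} settles the multiplicative overhead for proper learners. We do not determine the multiplicative overhead for unrestricted binary learners. By Theorem~\ref{thm:intro-sep} and \eqref{eq:lwy}, its worst case lies between $\Omega(\log\log(1/\alpha))$ and $O(\log(1/\alpha))$. The binary instance of Section~\ref{sec:proper} does not close this gap, because an unrestricted learner can fit every $B_i$ by predicting $(1,0)$ on each pair $(i^-,i^+)$.

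Our agnostic lower bounds also hold under pure DP, but our realizable learners need $\delta>0$ to select a node of the tree. Whether the middle term of \eqref{eq:lwy} can be removed when both learners satisfy pure DP remains open.

\end{document}
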